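# A Short Proof of the Quality Sensitivity Bounds for Influence Maximization with Negative Opinions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the independent cascade model with negative opinions, due to Chen et al. (2011), the best choice of $k$ seeds among $n$ nodes depends on a quality factor $q\in[c,1]$, where $c\in(0,1)$ is fixed. Their main theorem measures the cost of not knowing $q$. In the worst case, optimizing for a prescribed value loses a factor $\Theta(n/k)$, and optimizing for the best value for the given graph loses a factor $\Theta(\sqrt{n/k})$. We give a short, self-contained proof. The upper bound comes from taking the smallest nonempty member of a finite chain of sets. It needs no continuity argument and improves $\sqrt{n/(ck)}$ to $\sqrt{n/k}$. One construction gives both lower bounds for all $1\le k\le n$, with constants depending only on $c$ and, for the first bound, on the prescribed value. It also repairs the published square-root example, whose ratio is at most $3$ when $k\ge2$ and $n/k$ is large.

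**keywords:** influence maximization; negative opinions; quality sensitivity; independent cascade model

## 1 Introduction

A company that promotes a product by word of mouth must decide which customers to approach first. Kempe, Kleinberg, and Tardos [7] modeled this as the choice of $k$ seeds for a random cascade in a graph with $n$ nodes. Chen et al. [1] added the possibility of disappointment. In their IC-N model, a customer who tries the product likes it only with probability $q$, and otherwise spreads a negative opinion.

Seeds chosen for one value of $q$ may do badly at another. The *quality sensitivity ratio* (qs-ratio) is the resulting loss when the true value may lie anywhere in $[c,1]$, for a fixed $c\in(0,1)$. The main theorem of [1], Theorem 3.1 there, makes three assertions. Every guess of $q$ loses at most a factor $n/k$, some guess loses at most $\sqrt{n/(ck)}$, and both bounds are tight up to constants. In this paper we prove all three directly from the definition of the model.

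First, we divide the influence spread by $q$. This changes no ratio and leaves finitely many nondecreasing functions with values in $[k,n]$. The upper bounds use nothing else. The seed sets with value at least $\sqrt{nk}$ form a family that grows with $q$, and a good guess is one at which this family is smallest without being empty.

Second, we arrange stars and paths in a ring in which only two seed sets can ever be optimal. Each lower bound is then a comparison of these two sets at $q=c$ or $q=1$.

In summary, our contributions are (a) a proof of the upper bound that dispenses with continuity and removes the dependence on $c$; (b) a single construction for all the tightness claims, uniform in $n$ and $k$; and (c) a correction to the published lower bound argument for $k\ge2$.

**1.1 Related work** The model, the qs-ratio and the theorem are from [1]. So are the distance formula that we reprove as Lemma 2.1 and the idea of playing stars against paths. The proof of the square-root upper bound is left in [1] to the technical report [2], and is described as relying on both monotonicity and continuity in $q$. We have not been able to consult [2], so our comparisons and our correction refer to [1]. We know of no later proof of the theorem.

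Sampling the edge trials in advance is the technique of [7]. A geometric-mean threshold is familiar from the reservation price rule for online search; see El-Yaniv et al. [5]. Cohen et al. [4] study influence functions that decay with distance, a class that includes the function $f$ below. He and Kempe [6] and Chen et al. [3] study worst-case ratios under uncertain parameters. They allow arbitrary seed sets, whereas the qs-ratio of a graph allows only sets that are optimal for some parameter value. Yang, Wang, and Truong [8] survey later models of negative influence and propose a linear threshold version.

## 2 The Cascade Model with Negative Opinions

An *influence graph* $G=(V,E,p)$ is a directed graph on $n$ nodes with a probability $p(e)$ on each edge. The nodes of a seed set $S$ are activated at time $0$. At time $t\ge1$, each inactive node $v$ is tried, in uniformly random order, by its in-neighbors activated at time $t-1$. The trial by $u$ succeeds independently with probability $p(u,v)$. The first node to succeed, if there is one, activates $v$ and is called its *parent*.

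A node receives a permanent sign when it is activated. A seed, or a child of a positive node, is positive with probability $q\in(0,1]$, independently, and is negative otherwise. A child of a negative node is negative. The *positive influence spread* $\sigma(S,q)$ is the expected final number of positive nodes. We work with
$$f(S,q)=\sigma(S,q)/q .$$

**2.1 Properties of the model** Each edge is tried at most once, so we may sample all trials in advance. Let $d(u,v)$ be the distance from $u$ to $v$ along the successful edges. Its distribution does not involve $q$. We set $q^\infty=0$, also for $q=1$.

**LEMMA 2.1.** *For every nonempty seed set $S$,*
$$f(S,q)=\mathrm E\sum_{v\in V}\max_{u\in S}q^{d(u,v)}. \tag{2.1}$$
*In particular, $f(S,q)$ is nondecreasing in $q$, and $|S|\le f(S,q)\le n$.*

*Proof.* Signs have no effect on who activates whom. We may therefore run the cascade first and afterwards toss, for each node, a coin that shows heads with probability $q$. The cascade is a breadth-first search along the successful edges, so it reaches $v$ at time $t=\min_{u\in S}d(u,v)$. If $t$ is finite, $v$ is positive exactly when $v$ and its $t$ ancestors all show heads, which has probability $q^{t+1}$. Summing over $v$, averaging and dividing by $q$ gives (2.1). Each summand is nondecreasing in $q$, lies in $[0,1]$, and equals $1$ for $v\in S$. □

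## 3 Bounds on Quality Sensitivity

Fix $c\in(0,1)$ and $1\le k\le n$. In this section seed sets have size $k$ and quality factors lie in $[c,1]$. A seed set is *optimal at $q$* if it maximizes $\sigma(\cdot,q)$, or equivalently $f(\cdot,q)$. The qs-ratios of a seed set, of a quality factor and of the graph are defined in [1] by
$$qsr(S)=\max_{q}\frac{\max_T\sigma(T,q)}{\sigma(S,q)}=\max_{q}\frac{\max_T f(T,q)}{f(S,q)},$$
$$qsr_{G,k}(q)=\min_{S\text{ optimal at }q}qsr(S),\qquad qsr_{G,k}=\min_q\, qsr_{G,k}(q).$$
All three are at least $1$.

**LEMMA 3.1.** *Every influence graph satisfies $qsr_{G,k}(q)\le n/k$ for all $q\in[c,1]$, and $qsr_{G,k}\le\sqrt{n/k}$.*

*Proof.* The first bound holds because $k\le f\le n$. For the second, let
$$\mathcal L(q)=\{S: f(S,q)\ge\sqrt{nk}\}.$$
These families grow with $q$, and there are finitely many seed sets. Choose $q^*$ so that $\mathcal L(q^*)$ is the smallest nonempty one, or arbitrarily if all are empty. A set $S^*$ that is optimal at $q^*$ then belongs to every nonempty $\mathcal L(q)$. Hence, for all $q$ and $T$,
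$$\frac{f(T,q)}{f(S^*,q)}\le
\begin{cases}\sqrt{nk}\,/\,k&\text{if }\mathcal L(q)=\emptyset,\\[2pt]
n\,/\sqrt{nk}&\text{otherwise.}\end{cases}$$
Both bounds equal $\sqrt{n/k}$. □

For the lower bounds, take integers $3\le s\le\ell\le n/(2k)$ and build the following *ring graph*, in which every edge has probability $1$. Place *roots* $a_1,b_1,\dots,a_k,b_k$ around a circle in this order. In each of the $2k$ gaps put a *connector*, a new node with an edge from each of the two adjacent roots. Give each $a_i$ edges to $s-3$ new leaves, and let each $b_i$ start a directed path through $\ell-3$ new nodes. This uses $k(s+\ell-2)\le n$ nodes. The remaining nodes are isolated.

```
... o <-- a1 --> o <-- b1 --> o <-- a2 --> o <-- b2 --> o ...
         /|\           |           /|\           |
        leaves        path        leaves        path
```

Figure 1: Part of the ring graph. Connectors are marked `o`.

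Write $A=\{a_1,\dots,a_k\}$ and $B=\{b_1,\dots,b_k\}$. By (2.1), the values $f(\{a_i\},q)$ and $f(\{b_i\},q)$ are, respectively,
$$\alpha(q)=1+(s-1)q,\qquad \beta(q)=2q+\sum_{j=0}^{\ell-3}q^j .$$
Every non-root has value less than $\beta(q)$. No two members of $A$ reach a common node, and likewise for $B$. Thus $f(A,q)=k\alpha(q)$ and $f(B,q)=k\beta(q)$.

**LEMMA 3.2.** *In the ring graph, a seed set that is optimal at some $q$ is either $A$ or $B$.*

*Proof.* By (2.1), every seed set satisfies
$$f(S,q)\le\sum_{u\in S}f(\{u\},q)\le k\max\{\alpha(q),\beta(q)\}. \tag{3.1}$$
One of $A$ and $B$ attains the right side, so an optimal $S$ makes both inequalities tight. The second equality forces $S$ to consist of roots. The first forbids two consecutive roots, since the sum would count their common connector twice. A choice of $k$ out of $2k$ positions on a circle, with no two consecutive, must alternate. □

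**LEMMA 3.3.** *For all $1\le k\le n$, some $n$-node graph has $qsr_{G,k}=\Omega(\sqrt{n/k})$. For each $q\in[c,1]$, some $n$-node graph has $qsr_{G,k}(q)=\Omega(n/k)$. The implied constants depend only on $c$ and, in the second statement, on $q$.*

*Proof.* Use the ring graph with $\ell=\lfloor n/(2k)\rfloor$. For $q<1$ we have $\alpha(q)\ge sq$ and $\beta(q)<3/(1-q)$, so
$$\alpha(q)/\beta(q)>\gamma(q)\,s,\qquad\text{where }\gamma(q)=q(1-q)/3 .$$
Also $\alpha(1)=s$ and $\beta(1)=\ell$. Comparing $A$ and $B$ at $1$ and at $c$ gives
$$qsr(A)\ge \ell/s,\qquad qsr(B)\ge\gamma(c)\,s .$$
By Lemma 3.2 no other seed set matters, and it remains to choose $s$.

(a) For the first statement take $s=\lfloor\sqrt\ell\rfloor$. Both ratios are at least $\gamma(c)\lfloor\sqrt\ell\rfloor$, and hence so is $qsr_{G,k}$.

(b) For a given $q<1$ take $s=\lceil1/\gamma(q)\rceil$. Then $\alpha(q)>\beta(q)$, so only $A$ is optimal at $q$, and $qsr_{G,k}(q)\ge\ell/s$.

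(c) For $q=1$ take $s=\ell-1$. Only $B$ is optimal at $1$, and $qsr_{G,k}(1)\ge\gamma(c)(\ell-1)$.

Each choice satisfies $3\le s\le\ell$ once $n/k$ exceeds a constant, which in (b) depends on $q$. Below that constant any graph will do, since qs-ratios are at least $1$. □

**Remark** Lemma 3.1 uses only the monotonicity and the range of $f$. It therefore remains true if $[c,1]$ is replaced by any nonempty subset of $(0,1]$, such as a finite list of candidate qualities, with the maximum over $q$ read as a supremum.

Lemmas 3.1 and 3.3 together give the theorem of Chen et al., with a smaller upper bound.

**THEOREM 3.1.** *Let $c\in(0,1)$ and $1\le k\le n$. Every influence graph $G$ on $n$ nodes satisfies*
$$qsr_{G,k}\le\sqrt{\frac nk}\le\sqrt{\frac n{ck}},\qquad\text{and}\qquad qsr_{G,k}(q)\le\frac nk\quad\text{for all }q\in[c,1].$$
*Some $n$-node graph attains the first bound up to a factor depending only on $c$. For each $q\in[c,1]$, some $n$-node graph attains the second up to a factor depending only on $c$ and $q$.*

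## 4 Further Observations

The proof of the theorem is complete. We close with two comments that it does not depend on.

**The role of the connectors.** The example in [1, Lemma 3.3] consists of $k$ stars with $n_1=\sqrt{n/k}$ nodes each and $k$ paths with $n_2=n/k-n_1$ nodes each, all disjoint. The argument there treats the star centers as the unique optimum at every $q<1$. This is true for fixed $q$ and large $n/k$. However, $qsr_{G,k}$ minimizes over $q$ after the graph is fixed, and at one value of $q$ the stars and paths tie. The tie is harmless for $k=1$, but for larger $k$ it makes mixed seed sets optimal.

**LEMMA 4.1.** *Let $k\ge2$ and $1/(c(1-c))\le n_1<n_2$. Let $G$ be the disjoint union of $k$ outward stars with $n_1$ nodes and $k$ directed paths with $n_2$ nodes, with all edge probabilities $1$. Then $qsr_{G,k}\le3$.*

*Proof.* A star center now has value $\alpha(q)=1+(n_1-1)q$, and the first node of a path has value $\beta(q)=\sum_{j=0}^{n_2-1}q^j$. As in (3.1), the optimum at every $q$ is $k\max\{\alpha(q),\beta(q)\}$. We have $\alpha(c)\ge cn_1\ge1/(1-c)>\beta(c)$ and $\alpha(1)<\beta(1)$, so the two polynomials agree at some $q_0\in(c,1)$.

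Let $M$ consist of $\lfloor k/2\rfloor$ star centers and $\lceil k/2\rceil$ first nodes of paths. Then $M$ is optimal at $q_0$, and $f(M,q)\ge\lfloor k/2\rfloor\max\{\alpha(q),\beta(q)\}$ for every $q$. Hence $qsr_{G,k}\le qsr(M)\le k/\lfloor k/2\rfloor\le3$. □

In the ring graph, every mixed set of $k$ roots reaches some connector twice, so it is suboptimal even at a tie.

**Submodularity.** Formula (2.1) also gives the monotonicity and submodularity of $\sigma(\cdot,q)$, which is Theorem 2.1 of [1], by the usual argument for distance-based influence (compare [4]). Fix the trials and a node $v$, put $w_u=q^{d(u,v)}$, and let the maximum over the empty set be $0$. Adding $x$ to $S$ raises the summand of $v$ by $\max\{0,\,w_x-\max_{u\in S}w_u\}$. This gain is nonnegative and does not increase as $S$ grows. Both properties are preserved by sums and expectations.

## References

[1] W. Chen, A. Collins, R. Cummings, T. Ke, Z. Liu, D. Rincon, X. Sun, Y. Wang, W. Wei, and Y. Yuan. Influence maximization in social networks when negative opinions may emerge and propagate. In *Proceedings of the 11th SIAM International Conference on Data Mining*, pages 379–390, 2011.

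[2] W. Chen et al. Full version of [1]. Technical Report MSR-TR-2010-137, Microsoft Research, 2010.

[3] W. Chen, T. Lin, Z. Tan, M. Zhao, and X. Zhou. Robust influence maximization. arXiv:1601.06551, 2016.

[4] E. Cohen, D. Delling, T. Pajor, and R. F. Werneck. Distance-based influence in networks: Computation and maximization. arXiv:1410.6976, 2014.

[5] R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 30(1):101–139, 2001.

[6] X. He and D. Kempe. Robust influence maximization. arXiv:1602.05240, 2016.

[7] D. Kempe, J. M. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *Proceedings of the 9th ACM SIGKDD Conference on Knowledge Discovery and Data Mining*, pages 137–146, 2003.

[8] S. Yang, S. Wang, and V.-A. Truong. Online learning and optimization under a new linear-threshold model with negative influence. arXiv:1911.03276, 2019.
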